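# Finite-Field Linear MAC Wiretap Channels with Confidential and Open Messages: Capacity Region of Non-resonant Two-User Channels and Undecidability for Three Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multiple access wiretap (MAC-WT) channels in which every user sends a secret and an open message, and both outputs are noiseless linear functions of the inputs over a finite field. For two users, we determine the capacity region for channel matrices of any sizes and ranks, degraded or not, under a non-resonance condition: an operator attached to the channel has no eigenvalue, other than $1$, of degree at most two over the field. Over the binary field this excludes only the roots of $x^2+x+1$. The region is an explicit polytope. Linear precoders achieve it with zero error and zero leakage, and the converse covers all randomized codes under weak secrecy. For binary channels, the condition is unnecessary when one user has no secret message or the total rate equals the MAC sum capacity. For three users, we prove that no algorithm decides whether a given integer rate tuple is achievable on a given binary linear channel.

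## I. Introduction

Physical layer security uses the difference between the channels of a legitimate receiver (Bob) and an eavesdropper (Eve) to protect messages without keys. With one transmitter, its limits are known [2], [3]. With several transmitters, one user's signal can hide another user's message. That signal may be 'garbage' or may carry an open message for Bob. The basic question is which combinations of secret and open rates are possible.

We first review the achievability results. Tekin and Yener introduced open messages and cooperative jamming for MAC-WT channels [4]. Their region was corrected in [5]. Xu, Wong and Caire [1] enlarged it by letting users without secrets act as conventional MAC users, and extended the elimination of the garbage rates from two users to any number. A strong-secrecy region followed in [6]. These regions are inner bounds.

Converses are known in more restricted settings. References [7], [8] treat degraded or weak eavesdroppers. Xie and Ulukus found the secure degrees of freedom for almost all scalar Gaussian channels [9], [10], and multi-antenna results appear in [11], [12]. Closest to this paper is the work of Fritschek and Wunder [13] on the shift-matrix deterministic model of [14]. They bound the secrecy sum rate without open messages, and their bounds meet for some link strengths. Outside secrecy, finite-field capacities are known to depend on algebraic invariants of the channel [15], [16].

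On the negative side, network coding solvability [17] and approximate matroid representability [18], [19] are undecidable. Uncomputability has also been reported for Gaussian networks [20]. These results do not address a linear MAC-WT channel with a fixed number of users.

In this paper, we study the capacity problem behind [1] for linear channels over finite fields. The contributions are as follows.

- We determine the four-dimensional capacity region of every non-resonant two-user channel (Theorem 1). This class includes the model of [13] with arbitrary link strengths. For every binary two-user channel, we determine the parts of the region where one secret rate is zero or the total rate is maximal (Theorem 2).
- For square invertible matrices satisfying a rank condition, we find the exact cost of secrecy in open traffic (Corollary 1). Reaching the secrecy sum capacity can force both open rates to zero.
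- We show that membership in the capacity region is undecidable for binary linear channels with three users (Theorem 3). Hence, unlike the achievable region of [1], the capacity formula has no effective polyhedral extension beyond two users.

The two-user capacity problem is not settled here for all resonant channels; see Remark 2.

*Notations:* $\mathbb F$ is a finite field, and logarithms are to base $|\mathbb F|$. We write $\langle\cdot\rangle$ for linear span, $\xi/\mathcal V$ for the coset of $\xi$ modulo a subspace $\mathcal V$, and $[\cdot]^+=\max(\cdot,0)$. A matrix or subspace defined for one channel use is applied to a block of $n$ uses symbol by symbol.

## II. Linear MAC-WT Channel

### A. Channel Model

User $k\in\{1,\dots,K\}$ sends a vector $X_k$ over $\mathbb F$. Bob and Eve receive

$$Y=\sum_k A_kX_k,\qquad Z=\sum_k B_kX_k. \tag{1}$$

The matrices are known to everyone. Let $\mathcal Y$ be Bob's output space.

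User $k$ has a secret message $M_k^{\rm s}$ and an open message $M_k^{\rm o}$, of rates $R_k^{\rm s}$ and $R_k^{\rm o}$. All messages are independent and uniform. Each encoder may use its own independent randomness, and Bob decodes all messages.

A rate tuple is achievable if it is the limit of the rates of codes whose blocklengths $n$ tend to infinity and for which

$$P_{\rm e}\to0,\qquad \tfrac1n I(M_1^{\rm s},\dots,M_K^{\rm s};Z^n)\to0. \tag{2}$$

The capacity region $\mathscr C$ is the closed set of achievable tuples. In [1], the leakage may also be conditioned on the open messages of a set of users without secrets. This cannot decrease the leakage, and the empty set is allowed, so the region is the same.

### B. Existence of Precoders

The achievability proof requires many constrained tuples of vectors to be jointly independent at Bob. We identify $p\in\mathbb F^r$ with the polynomial $\sum_{i<r}p_ix^i$. For $y=(y_0,\dots,y_{r-1})\in\mathcal Y^r$, put $p\cdot y=\sum_i p_iy_i$. For subspaces $\mathcal H\subseteq\mathcal Y^r$ and $P\subseteq\mathbb F^r$, define

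$$\mathcal H[P]=\langle p\cdot y:\ p\in P,\ y\in\mathcal H\rangle .$$

We abbreviate $\mathcal H[\langle p\rangle]$ to $\mathcal H[p]$, and regard an element of $\mathcal H^n$ as an $r$-tuple of vectors in $\mathcal Y^n$.

**Lemma 1.** *Let $\mathcal H_j\subseteq\mathcal Y^{r_j}$ be finitely many subspaces, and let $\nu_j\ge0$ be rational. Suppose that*

$$\sum_j\nu_j\dim P_j\le\dim\sum_j\mathcal H_j[P_j] \tag{3}$$

*for all subspaces $P_j\subseteq\mathbb F^{r_j}$. Then, for some $n$, one can choose $n\nu_j$ tuples from each $\mathcal H_j^n$ so that all their entries together are linearly independent in $\mathcal Y^n$.*

*Proof:* See Appendix A. The lemma is a consequence of the theory of noncommutative rank [21], [22]. □

## III. Capacity Region for Two Users

Throughout this section $K=2$. Define

$$\rho=\{(A_1v_1,A_2v_2):B_1v_1=B_2v_2\},\qquad
\tau=\{(y_0,y_1,y_2):(y_0,y_1),(y_1,y_2)\in\rho\},$$

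$$\mathcal A_k=\operatorname{im}A_k,\qquad \mathcal N_1=\{y:(y,0)\in\rho\},\qquad \mathcal N_2=\{y:(0,y)\in\rho\}.$$

Thus $\rho$ consists of the pairs of directions at Bob that can be made to coincide at Eve. We call $v_1,v_2$ precoders for the pair.

### A. Four Types of Streams

Let $s$, $o$ and $g$ denote independent uniform secret, open and garbage symbols. Types 2 and 3 are described for a secret of user 1; the other case is symmetric.

1. **An open symbol.** For $y=A_kv\in\mathcal A_k$, user $k$ sends $ov$, and Bob receives $oy$.
2. **A secret masked by garbage that Bob does not hear.** For $(y,0)\in\rho$, the users send $sv_1$ and $gv_2$. Bob receives $sy$, and Eve receives $(s+g)B_1v_1$.
3. **A secret masked by an open symbol.** For $(y_0,y_1)\in\rho$, the users send $sv_1$ and $ov_2$. Bob receives $sy_0+oy_1$, and Eve receives $(s+o)B_1v_1$.
4. **Two secrets whose masks align at Bob.** For $(y_0,y_1,y_2)\in\tau$, let $v_1,v_2$ and $v_1',v_2'$ be precoders for its two pairs. The users send $s_1v_1+g_1v_1'$ and $g_2v_2+s_2v_2'$. Bob receives $s_1y_0+(g_1+g_2)y_1+s_2y_2$. Eve receives $(s_1+g_2)B_1v_1+(s_2+g_1)B_1v_1'$.

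The first three types are linear forms of the ideas in [4] and [1]. The fourth is the alignment of [9]. We will show that, for non-resonant channels, no code does better than a combination of these four.

### B. Capacity Region

Let $a_k,b_k,c_k,t\ge0$ be the numbers of streams of the four types per channel use. For $b_k$ and $c_k$, the index identifies the owner of the secret. Put $b=b_1+b_2$ and $c=c_1+c_2$. The streams carry the rates

$$R_k^{\rm s}\le b_k+c_k+t,\qquad R_1^{\rm o}\le a_1+c_2,\qquad R_2^{\rm o}\le a_2+c_1. \tag{4}$$

An *index* is a quadruple $(\mathcal I,\mathcal J,P,Q)$. Here $\mathcal I,\mathcal J\subseteq\{1,2\}$, and $P$ and $Q$ are spaces of polynomials of degree at most one and two, respectively. Its inequality is

$$\sum_{k\in\mathcal I}a_k+\sum_{k\in\mathcal J}b_k+c\dim P+t\dim Q\le\dim\mathcal W, \tag{5}$$

where

$$\mathcal W=\sum_{k\in\mathcal I}\mathcal A_k+\sum_{k\in\mathcal J}\mathcal N_k+\rho[P]+\tau[Q].$$

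Let $\mathscr R$ be the set of non-negative rate tuples for which some stream numbers satisfy (4), and satisfy (5) for every index. It is a polytope. The number of indices depends only on $|\mathbb F|$, and each right-hand side is computed by Gaussian elimination.

To state the hypothesis, apply the Kronecker canonical form [23] to the two projections $\rho\to\mathcal Y$. It expresses $(\mathcal Y,\rho)$ as a direct sum of:

- the graph $\{(y,Ty)\}$ of an invertible operator $T$ on a possibly zero subspace $\mathcal Y_0$;
- *chains*, each with a basis $e_1,\dots,e_\ell$ on which $\rho$ is spanned by the pairs $(e_i,e_{i+1})$ and possibly by one or both of $(0,e_1)$ and $(e_\ell,0)$.

The operator $T$ is unique up to similarity. We call the channel **non-resonant** if the characteristic polynomial of $T$ has no irreducible factor of degree at most two other than $x-1$.

**Theorem 1.** *For every two-user linear channel, $\mathscr R\subseteq\mathscr C$, and each point of $\mathscr R$ is approached by linear codes with zero error and zero leakage. If the channel is non-resonant, then $\mathscr C=\mathscr R$.*

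*Proof:* Achievability is proven in Appendix A. The converse follows from Lemmas 2 and 3 below. □

Call an index *monomial* if $P$ and $Q$ are spanned by monomials. Call it a *difference index* if $\mathcal I=\emptyset$ and $(P,Q)$ is one of

$$(0,\langle1-x\rangle),\quad(0,\langle x-x^2\rangle),\quad(0,\langle1-x,x-x^2\rangle),\quad(\langle1-x\rangle,\langle1-x,x-x^2\rangle).$$

Put $d=\dim(\rho[1]+\rho[x])$. The next lemma is an outer bound for all two-user linear channels, including resonant ones.

**Lemma 2.** *For every tuple in $\mathscr C$ there are stream numbers that satisfy (4) with $R_k^{\rm s}=b_k+c_k+t$, satisfy (5) for all monomial and difference indices, and satisfy*

$$t=0\quad\text{or}\quad b+2c+3t=d. \tag{6}$$

*Proof:* See Appendix B. □

**Lemma 3.** *The numbers in Lemma 2 satisfy (5) for every index if (a) the channel is non-resonant, or (b) $\mathbb F=\mathbb F_2$ and $t=0$.*

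*Proof:* See Appendix C. □

Two situations are of particular interest in [1]: a user without a secret message, and open traffic that fills the main channel. For binary channels, both are settled without any condition on the matrices.

**Theorem 2.** *Consider any two-user linear channel over $\mathbb F_2$. Suppose that a rate tuple has $R_1^{\rm s}R_2^{\rm s}=0$, or that its four rates sum to $\operatorname{rank}[A_1\ A_2]$. Then it is achievable if and only if it belongs to $\mathscr R$.*

*Proof:* For an achievable tuple, Lemma 2 gives $t\le\min_kR_k^{\rm s}$. By (4) and the largest index in (5), the total rate is at most $\operatorname{rank}[A_1\ A_2]-t$. Hence $t=0$ in both cases, and Lemma 3(b) applies. The other direction is in Theorem 1. □

**Remark 1.** Every shift-matrix channel [13], [14] is non-resonant. Suppose that the $i$-th most significant bit of user $k$ arrives at level $n_k-i$ at Bob and level $m_k-i$ at Eve, and that negative levels are lost. Then $\rho$ is spanned by pairs of the forms $(e_j,e_{j+\delta})$, $(e_j,0)$ and $(0,e_j)$, where $\delta=n_2-m_2-n_1+m_1$. Each $e_j$ occurs at most once in each position. If $\delta\ne0$, there are only chains. If $\delta=0$, then $T$ is an identity operator.

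**Remark 2.** The hypothesis of Theorem 1 cannot be dropped over general fields. Over $\mathbb F_5$, let $Y=X_1+X_2$ and $Z=X_1+2X_2$. The index with $\mathcal I=\emptyset$, $\mathcal J=\{1,2\}$, $P=\langle1-2x\rangle$ and $Q=P+xP$ forces both secret rates in $\mathscr R$ to vanish. However, uniform inputs on $\{0,2\}$ and $\{0,1\}$ give half a secret bit by [1], [5]. Over $\mathbb F_2$, the only resonant factor is $x^2+x+1$. We do not know whether $\mathscr C=\mathscr R$ always holds in its presence.

### C. The Cost of Secrecy in Open Traffic

Write $R^{\rm s}=R_1^{\rm s}+R_2^{\rm s}$ and $R_k=R_k^{\rm s}+R_k^{\rm o}$. If all four matrices are invertible of size $d$, then $T=A_2B_2^{-1}B_1A_1^{-1}$. In this case, some resonance can be allowed.

**Corollary 1.** *Let all four matrices be invertible of size $d$. Suppose that $\operatorname{rank}f(T)\ge(3-\deg f)d/3$ for every monic irreducible $f\ne x-1$ of degree at most two. Then $\mathscr C$ consists of the non-negative tuples satisfying*

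$$\begin{gathered}
R^{\rm s}\le\operatorname{rank}(T-I),\qquad R_k+R^{\rm s}\le d\quad(k=1,2),\\
R_1+R_2\le\min\{d,\ 2d-2R^{\rm s}\}.
\end{gathered}\tag{7}$$

*Proof:* See Appendix C. □

**Remark 3.** Suppose also that $\operatorname{rank}(T-I)\ge2d/3$, as for multiplication by a generator of $\mathbb F_8^*$ on $\mathbb F_2^3$. Secrecy then costs no throughput up to $R^{\rm s}=d/2$. Each further secret symbol reduces the total rate by two symbols. At the secrecy sum capacity $2d/3$, both open rates must be zero.

The region of [1] stops before this trade-off begins. Indeed, independent inputs satisfy $H(Y)\le H(X_1)+H(X_2)\le2H(Z)$, so the secrecy sum rate in [1, Theorem 3] is at most $d/2$.

## IV. Undecidability for Three Users

**Theorem 3.** *No algorithm, given a three-user linear channel over $\mathbb F_2$ and an integer rate tuple, decides whether the tuple is achievable. This remains true when*

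$$Z=(X_1+X_3,\ X_2+X_3), \tag{8}$$

*$R_1^{\rm s}=R_2^{\rm s}$, and all other rates are zero.*

*Proof:* The theorem is proven in Appendix E, using Lemma 4 below. □

In particular, no algorithm can produce from the matrices a finite rational linear program describing the three-user capacity region.

The proof shows that a code at the specified rates must be close to a subspace that is almost invariant under prescribed matrices. For sequences of subspaces indexed by an unbounded set of blocklengths $n$, write

$$L\lesssim L'\quad\text{if}\quad\dim(L+L')-\dim L'=o(n).$$

This relation is transitive and is preserved by sums and linear maps. We call $L$ *almost invariant* under $E$ if $EL\lesssim L$. The matrices with this property form an algebra.

**Lemma 4.** *There are a finitely presented group with undecidable word problem and an algorithm with the following property. From a word $w$, the algorithm constructs $m$ and matrices $E_1,E_2,E_3$ acting on $\mathcal U=(\mathbb F_2^m)^4$, with $E_3$ invertible. Let $\mathcal U_4$ be the last of the four blocks.*

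*(a) If $w\ne1$, there are subspaces $L\subseteq\mathcal U^n$, almost invariant under all three matrices, of the form $\{(u_1,u_2,u_3,\Phi(u_2,u_3))\}$, where $\Phi$ is linear and $u_1,u_2,u_3$ are arbitrary.*

*(b) If there are subspaces $L\subseteq\mathcal U^n$, almost invariant under all three matrices, with $\dim L=3mn+o(n)$ and $\mathcal U^n\lesssim L+\mathcal U_4^n$, then $w\ne1$.*

*Proof:* See Appendix D. The use of a sofic group with undecidable word problem follows Kühne and Yashfe [18]. □

## V. Conclusions

For non-resonant two-user linear MAC-WT channels, four types of streams achieve the whole capacity region with secret and open messages. With three users, membership in the capacity region is undecidable, even for binary linear channels. The general resonant two-user case remains open.

## Appendix A: Proof of Lemma 1 and Achievability in Theorem 1

We use the following result; see [21] and [22, Corollary 1.7]. Let $\mathcal B$ be a linear space of square matrices over a finite field. If $\dim\sum_{B\in\mathcal B}B\mathcal V\ge\dim\mathcal V$ for every subspace $\mathcal V$, then $\mathcal B\otimes\mathbb F^{\ell\times\ell}$ contains an invertible matrix for some $\ell$.

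Let $N$ be a common denominator of the $\nu_j$. Let $\mathcal B$ consist of all matrices whose columns lie in $\mathcal Y^N$ and form, for each $j$, $N\nu_j$ blocks chosen independently from $\mathcal H_j^N$.

Given a subspace $\mathcal V$ of the domain, let $P_j$ be the span of its projections to the blocks of type $j$. Since the blocks vary independently, (3) gives

$$\dim\sum_{B\in\mathcal B}B\mathcal V=N\dim\sum_j\mathcal H_j[P_j]\ge N\sum_j\nu_j\dim P_j\ge\dim\mathcal V.$$

In particular, there are no more columns than rows. Append unconstrained columns to make the matrices square. The inequality persists, because a subspace with a nonzero component in the new coordinates has the whole output space as its image.

Take an invertible matrix in $\mathcal B\otimes\mathbb F^{\ell\times\ell}$. Its columns arising from the original blocks form $N\ell\nu_j$ tuples from $\mathcal H_j^{N\ell}$, and they are independent. This proves Lemma 1.

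Now take rational stream numbers satisfying (5). Apply Lemma 1 to $\mathcal A_1,\mathcal A_2,\mathcal N_1,\mathcal N_2,\rho,\tau$ with weights $a_1,a_2,b_1,b_2,c,t$. Superpose the corresponding streams of Section III-A.

Their directions are independent, so Bob recovers every secret and open symbol. Eve's output is a function of the type-1 symbols and of sums of a secret symbol and its own uniform mask. Distinct secrets have distinct masks, so her output is independent of the secrets.

This gives equality in (4). Lower rates follow by replacing message symbols with garbage. Rational points are dense in the rational polytope defined by (5), which completes the proof.

## Appendix B: Proof of Lemma 2

Take a sequence of codes achieving the tuple. Write

$$S_k=M_k^{\rm s},\quad M_k=(M_k^{\rm s},M_k^{\rm o}),\quad U_1=A_1X_1^n,\quad U_2=-A_2X_2^n.$$

Let $S,M,U$ denote the corresponding pairs, and drop the superscript in $Y^n=U_1-U_2$. The pairs $(M_1,U_1)$ and $(M_2,U_2)$ are independent. By the definition of $\rho$, Eve's output determines $U/\rho$.

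Only finitely many joint entropies occur below. Pass to a subsequence on which they all converge after division by $n$, and denote the limits by $h$. Fano's inequality, independence and (2) give

$$h(M|Y)=0,\qquad h(M_k|U_k)=0,\qquad h(S|U/\rho)=R^{\rm s}. \tag{9}$$

In particular, $h(S_1|U/\rho,S_2)=R_1^{\rm s}$.

Put $\mathcal D_1=\rho[1]$, $\mathcal D_2=\rho[x]$ and $\mathcal T_i=\tau[x^i]$. Then $\mathcal T_1=\mathcal D_1\cap\mathcal D_2$, and

$$0\subseteq\mathcal N_1\subseteq\mathcal T_0\subseteq\mathcal D_1\subseteq\mathcal A_1,\qquad
0\subseteq\mathcal N_2\subseteq\mathcal T_2\subseteq\mathcal D_2\subseteq\mathcal A_2. \tag{10}$$

Let $V_k=U_k/\mathcal D_k$ and $V=(V_1,V_2)$. The variable $V$ is a function of $U/\rho$, and $h(Y|V)\le d$. Moreover, $(Y,V)$ determines each $U_k$ modulo both $\mathcal D_1$ and $\mathcal D_2$, and hence modulo $\mathcal T_1$.

Define

$$b_k=h(S_k|U_k/\mathcal N_k),\qquad \eta_k=R_k^{\rm s}-b_k,\qquad t_0=R^{\rm s}+\eta_1+\eta_2-d,$$

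$$t=[t_0]^+,\qquad c_k=\eta_k-t,\qquad a_1=[R_1^{\rm o}-c_2]^+,\qquad a_2=[R_2^{\rm o}-c_1]^+.$$

These numbers satisfy (4), (6) and $R_k^{\rm s}=b_k+c_k+t$. It remains to prove $c_k\ge0$ and the required cases of (5). Every estimate below also holds with the users interchanged.

### A. Entropy of the Masks

The first two estimates are related to the secrecy-penalty and helper bounds of [9].

The pairs $(U/\rho,U_2)$ and $(U_1/\mathcal N_1,U_2)$ determine each other. Hence

$$\eta_1=h(S_1|U/\rho,S_2)-h(S_1|U/\rho,S_2,U_2)\le h(U_2|S_2,V_2). \tag{11}$$

Together with (9), this gives

$$h(U_1|V_1)\ge R_1^{\rm s}+\eta_2,\qquad h(U_2|V_2)\ge R_2^{\rm s}+\eta_1. \tag{12}$$

Next,

$$\begin{aligned}
d\ge h(Y|V)&=R^{\rm s}+h(U_2/\mathcal T_1|S,V)+h(Y|S,V,U_2/\mathcal T_1)\\
&\ge R^{\rm s}+h(U_2/\mathcal T_1|S_2,V_2)+h(U_1|S_1,V_1),
\end{aligned}$$

where the last step conditions on $U_2$ and uses independence. By (11),

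$$h(U_2/\mathcal T_1|S_2,V_2)\le\eta_1-t_0. \tag{13}$$

Thus $t_0\le\eta_k$. Since $\eta_k\ge0$, we obtain $c_k\ge0$.

Also, (12) gives

$$h(U_1|Y,V)=h(U_1|V_1)+h(U_2|V_2)-h(Y|V)\ge t_0.$$

Since $h(M_1,U_1/\mathcal T_1|Y,V)=0$, it follows that

$$h(U_1|M_1,U_1/\mathcal T_1)\ge t. \tag{14}$$

### B. Equivocation with Additional Observations

Let $\rho_1=\rho\cap(\mathcal Y\times\mathcal T_1)$ and $\rho_2=\rho\cap(\mathcal T_1\times\mathcal Y)$. These are the projections of $\tau$ to its first two and last two entries. For a subspace $\mathcal G\subseteq\mathcal Y^2$, we claim that

$$h(S_1|U/\mathcal G,S_2)\ge
\begin{cases}
b_1,&\mathcal G\supseteq\mathcal N_1\times0,\\
b_1+t,&\mathcal G\supseteq\rho_1,\\
R_1^{\rm s},&\mathcal G\supseteq\rho.
\end{cases}\tag{15}$$

The first case follows from the definition of $b_1$ and independence. The third follows from (9).

For the second, $U/\rho_1$ is equivalent to $(U/\rho,U_2/\mathcal T_1)$. Therefore (13) gives

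$$h(S_1|U/\rho_1,S_2)\ge R_1^{\rm s}-h(U_2/\mathcal T_1|S_2,V_2)\ge b_1+t_0.$$

The lower bound $b_1$ also holds, because $\rho_1\supseteq\mathcal N_1\times0$. This proves (15).

### C. Difference Indices

Let $\mathcal G$ be the sum of the following spaces:

- $\mathcal N_1\times0$ if $1\in\mathcal J$, and $0\times\mathcal N_2$ if $2\in\mathcal J$;
- $\rho_1$ if $1-x\in Q$, and $\rho_2$ if $x-x^2\in Q$;
- $\rho$ if $P\ne0$.

Then $\mathcal G[1-x]=\mathcal W$, so $U/\mathcal G$ determines $Y/\mathcal W$. Consequently,

$$\dim\mathcal W\ge h(Y|U/\mathcal G)\ge h(S|U/\mathcal G)\ge h(S_1|U/\mathcal G,S_2)+h(S_2|U/\mathcal G,S_1).$$

Applying (15) to both users gives (5). When $P\ne0$, we use $R^{\rm s}=b+c+2t$.

### D. Monomial Indices

We may remove $k$ from $\mathcal I$ whenever $a_k=0$. The space $\mathcal W$ is a sum of selected members of the two sequences in (10), and possibly $\mathcal T_1$. Let $\mathcal V_k$ be the last selected member of the $k$-th sequence, or $0$ if there is none. Members are distinguished by position even when they coincide as spaces.

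Let $w_k$ be the sum of the weights in (5) of all members up to $\mathcal V_k$. For user 1, the possibilities are:

| $\mathcal V_1$ | $0$ | $\mathcal N_1$ | $\mathcal T_0$ | $\mathcal D_1$ | $\mathcal A_1$ |
|---|---|---|---|---|---|
| $w_1$ | $0$ | $b_1$ | $b_1+t$ | $R_1^{\rm s}+c_2$ | $R_1^{\rm s}+R_1^{\rm o}$ |

The left-hand side of (5) is at most $w_1+w_2$, plus $t$ if $\mathcal T_1$ is selected.

Put $\Gamma_k=U_k/\mathcal W$ and $\Gamma=(\Gamma_1,\Gamma_2)$. Then $\dim\mathcal W\ge h(Y|\Gamma)$. Unless $\mathcal V_k$ is $\mathcal D_k$, we have

$$h(M_k|\Gamma_k)\ge w_k. \tag{16}$$

For $\mathcal N_1$ and $\mathcal T_0$, this follows from (15) with $\mathcal G=\mathcal W\times\mathcal Y$. For $\mathcal A_1$, it holds because $\Gamma_1$ is constant.

*Case 1: neither $\mathcal V_k$ is $\mathcal D_k$.* By (9) and (16),

$$\dim\mathcal W\ge h(M|\Gamma)+h(Y|M,\Gamma)\ge w_1+w_2+h(U_1|M_1,\Gamma_1).$$

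If $\mathcal T_1$ is selected, the last term is at least $t$ by (14).

*Case 2: exactly one is, say $\mathcal V_1=\mathcal D_1$.* By (9), (12) and (16),

$$\dim\mathcal W\ge h(M_2|\Gamma_2)+h(Y|M_2,\Gamma)\ge w_2+h(U_1|V_1)\ge w_1+w_2+t.$$

*Case 3: both are.* Then $\dim\mathcal W\ge d\ge R^{\rm s}+\eta_1+\eta_2-t=w_1+w_2+t$.

This proves Lemma 2.

## Appendix C: Proofs of Lemma 3 and Corollary 1

Call an index *closed* if $1\in P$ whenever $1\in\mathcal I$, $x\in P$ whenever $2\in\mathcal I$, and $P+xP\subseteq Q$. Every index can be enlarged to a closed one without changing $\mathcal W$, since

$$\rho[1]\subseteq\mathcal A_1,\qquad\rho[x]\subseteq\mathcal A_2,\qquad\tau[P+xP]\subseteq\rho[P].$$

It therefore suffices to check closed indices. A closed index with $\mathcal I\ne\emptyset$ or $Q=0$ is monomial. For the remaining ones, let $f$ be the greatest common divisor of the polynomials in $Q$.

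### A. Proof of Lemma 3(a)

*Case 1: $f(1)\ne0$.* Non-resonance makes $f(T)$ invertible. Since $\mathcal I=\emptyset$, the space $\mathcal W$ splits along the Kronecker decomposition. Its component in $\mathcal Y_0$ contains

$$\sum_{q\in Q}\operatorname{im}q(T)=\operatorname{im}f(T)=\mathcal Y_0.$$

Let $P'$ and $Q'$ be spanned by the lowest monomials of the nonzero members of $P$ and $Q$. They have the same dimensions as $P$ and $Q$. Let $\mathcal W'$ be the space of the monomial index $(\emptyset,\mathcal J,P',Q')$. It suffices to prove $\dim\mathcal W'\le\dim\mathcal W$ on the chain part.

Grade that part by giving $e_i$ degree $i$. The spaces $\mathcal N_k$ are graded. The spaces $\rho$ and $\tau$ are spanned by tuples whose entries are homogeneous of consecutive degrees, with zero entries allowed.

If $y$ is such a tuple and $q$ has lowest term $q_jx^j$, then

$$q\cdot y=q_jy_j+\text{terms of higher degree}.$$

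Thus, on the chain part, $\mathcal W'$ lies in the span of the lowest-degree components of elements of $\mathcal W$. Passing to that span preserves dimension. Hence the monomial inequality implies the required one.

*Case 2: $f(1)=0$.* The index is a difference index unless $P=0$ and $Q=\langle(1-x)p\rangle$, where $p=1-\mu x$ and $\mu\ne0$. If $t=0$, its inequality follows from the index $(\emptyset,\mathcal J,0,0)$. Assume that $t>0$.

We have $\dim\tau=2\dim\rho-d$. Indeed, $\tau$ is isomorphic to the kernel of the surjection

$$\rho\times\rho\to\mathcal D_1+\mathcal D_2,\qquad((y_0,y_1),(y_1',y_2))\mapsto y_1-y_1'.$$

The map $y\mapsto((1-x)p)\cdot y$ on $\tau$ is the composition of

$$\tau\to\rho,\qquad y\mapsto(y_0,y_1)-\mu(y_1,y_2),$$

with the map given by $1-x$. The kernel of the first map embeds, through $y\mapsto(y_0,y_1)$, in the kernel of $p$ on $\rho$. Subtracting the two kernel dimensions from $\dim\tau$ gives

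$$\dim\tau[(1-x)p]\ge\dim\rho[1-x]+\dim\rho[p]-d. \tag{17}$$

The index $(\emptyset,\{1,2\},\langle p\rangle,\langle p,xp\rangle)$ has $\mathcal W=\rho[p]$. It is a difference index if $\mu=1$, and is covered by Case 1 otherwise. Therefore both dimensions on the right of (17) are at least $b+c+2t$. By (6),

$$\dim\tau[(1-x)p]\ge2(b+c+2t)-(b+2c+3t)=b+t,$$

as required.

### B. Proof of Lemma 3(b)

When $t=0$, replacing $Q$ by $0$ only strengthens (5). Closing the resulting index gives $Q=P+xP$. Over $\mathbb F_2$, the only non-monomial choice of $P$ is $\langle1-x\rangle$, and it gives a difference index.

### C. Proof of Corollary 1

Here $\mathcal N_k=0$. For an achievable tuple, Lemma 2 gives $b=0$ and

$$R^{\rm s}=c+2t\le\operatorname{rank}(T-I),\qquad R_k\le a_k+c+t,$$

$$a_1+a_2+2c+3t\le d. \tag{18}$$

These relations imply (7).

Conversely, assume (7). Then $R^{\rm s}\le2d/3$. Choose $b_k=0$, $t=[2R^{\rm s}-d]^+$, $c_k=R_k^{\rm s}-t$, and $a_k$ as in Appendix B. By (7), $c_k\ge0$ and $t\le d/3$. The left-hand side of (18) equals

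$$\max\{R_1,R^{\rm s}-t\}+\max\{R_2,R^{\rm s}-t\}+t,$$

which is at most $d$ by (7) and the choice of $t$. This handles all indices with $\mathcal W=\mathcal Y$.

For a nontrivial closed index with $\mathcal I=\emptyset$, we have $\dim\mathcal W=\operatorname{rank}f(T)$. If $\deg f=1$, the left-hand side of (5) is at most $R^{\rm s}\le\operatorname{rank}f(T)$. If $\deg f=2$, it equals $t$. For irreducible $f$, the hypothesis gives $\operatorname{rank}f(T)\ge d/3\ge t$. For split $f$, Sylvester's rank inequality gives $\operatorname{rank}f(T)\ge[2R^{\rm s}-d]^+=t$. Thus the tuple belongs to $\mathscr R$.

## Appendix D: Proof of Lemma 4

### A. From Words to Quadratic Equations

Kharlampovich [24] constructed a finitely presented solvable group with undecidable word problem. Solvable groups are sofic; see [18, Theorem 2.12]. Thus, if $w\ne1$, there are assignments of permutations of $n$ points to the generators, with $n\to\infty$, under which every relator moves $o(n)$ points and $w$ moves $n-o(n)$ points.

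An *almost solution* of a finite system of noncommutative polynomials is a sequence of assignments of binary $n\times n$ matrices under which every polynomial has rank $o(n)$.

Introduce variables for the generators and their inverses. Take the polynomials expressing the inverse relations and the relators. With four further variables, add

$$\alpha(w-1)\beta+\alpha'(w-1)\beta'-1. \tag{19}$$

If $w=1$ in the group, then $w-1$ belongs to the ideal of the group relations. In an almost solution it would have rank $o(n)$, contradicting (19).

If $w\ne1$, use the permutation matrices above. The permutation $w$ has at most $n/2+o(n)$ cycles, so $\operatorname{rank}(w-1)\ge n/2-o(n)$. We can then make the two products in (19) diagonal projections with disjoint supports, each of size $n/2-o(n)$.

Hence the system has an almost solution exactly when $w\ne1$. Introduce new variables for the prefixes of its monomials. This preserves almost solvability and gives a system of polynomials

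$$f=\sum_{i,j=0}^r f_{ij}\xi_i\xi_j,\qquad \xi_0=1. \tag{20}$$

### B. From Equations to Invariant Subspaces

Let $\mathcal E$ be the binary space with coordinates $y_i$ and $z_{ij}$, where $0\le i,j\le r$, and with $3m_0-2$ padding coordinates. Here $m_0=r+(r+1)^2-1$. Call $y_0$, $z_{00}$ and the padding coordinates *free*. There are $3m_0$ free and $m_0$ other coordinates.

Let $\Psi_1,\dots,\Psi_\ell$ list the following operators on $\mathcal E$. Each reads only $z$, and all unspecified output coordinates are zero.

- For each $j$, the operator with outputs $y_i=z_{ij}$, $0\le i\le r$.
- The operator with outputs $y_j=z_{0j}$, $0\le j\le r$.
- For each polynomial (20), the operator with output $y_1=\sum_{i,j}f_{ij}z_{ij}$.

Set $\mathcal U=\mathcal E^\ell$ and $m=\ell m_0$. Let $E_1$ project onto the first copy of $\mathcal E$, let $E_2=\operatorname{diag}(\Psi_1,\dots,\Psi_\ell)$, and let $E_3$ shift the copies cyclically.

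The non-free coordinates form $\mathcal U_4$. The first block consists of $m$ padding coordinates. The remaining free coordinates form the second and third blocks.

*Proof of (a).* Given an almost solution, let $L_0\subseteq\mathcal E^n$ be defined by

$$y_i=\xi_iy_0,\qquad z_{ij}=\xi_i\xi_jz_{00}.$$

The first two kinds of operators preserve $L_0$. Its images under the third kind have dimension $o(n)$. Thus $L=L_0^\ell$ has the required properties.

*Proof of (b).* The hypotheses give $\dim(L\cap\mathcal U_4^n)=o(n)$. After removing $o(n)$ dimensions, we may assume that the free coordinates map $L$ injectively onto a subspace of codimension $o(n)$.

Let $L_0$ be the intersection of $L$ with the first copy of $\mathcal E^n$. Since $E_1L\lesssim L_0$, the coordinate $z_{00}$ maps $L_0$ onto a subspace of codimension $o(n)$ in $\mathbb F_2^n$. The algebra generated by the three matrices contains all $E_1E_3^{-i}E_2E_3^iE_1$. Hence $L_0$ is almost invariant under every $\Psi_i$.

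Let $L_y$ consist of the elements of $L_0$ supported on the $y$ coordinates. The coordinate $y_0$ is injective on $L_y$. Therefore there are matrices $\xi_i$, with $\xi_0=I$, such that $y_i=\xi_iy_0$ on $L_y$.

All the $\Psi_i$ map a common subspace of codimension $o(n)$ in $L_0$ into $L_y$. On that subspace,

$$z_{ij}=\xi_iz_{0j}=\xi_i\xi_jz_{00},\qquad \sum_{i,j}f_{ij}z_{ij}=0.$$

Thus every polynomial (20) has rank $o(n)$, and $w\ne1$.

## Appendix E: Proof of Theorem 3

Given $w$, take the matrices of Lemma 4. Define an invertible map on $\mathcal U^2$ by

$$\Theta=\begin{pmatrix}E_1&E_1E_2+E_3\\ I&E_2\end{pmatrix}
=\begin{pmatrix}I&E_1\\0&I\end{pmatrix}\begin{pmatrix}0&E_3\\I&E_2\end{pmatrix}.$$

For $u=(u_1,u_2,u_3,u_4)\in\mathcal U$, put

$$\Xi u=\big((0,0,0,u_2),(0,0,0,u_3)\big),\qquad \Lambda u=(u_4,u_1,u_2,u_3).$$

All inputs belong to $\mathcal U^2$. Write $X_1=(s_1,g_1)$, $X_2=(g_2,s_2)$ and $g=(g_2,g_1)$. Eve receives (8), and Bob receives $Y=(Y',Y'')$, where

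$$Y'=\Theta g+X_3+\Xi s_1,\qquad Y''=s_1+\Lambda s_2. \tag{21}$$

We show that the tuple $R_1^{\rm s}=R_2^{\rm s}=3m$, with all other rates zero, is achievable exactly when $w\ne1$.

### A. Achievability When $w\ne1$

Take $L$ from Lemma 4(a), and put $\mathcal G=L\times L$.

Suppose that $s_1,s_2\in L$ satisfy $\Xi s_1\in\mathcal G$ and $s_1+\Lambda s_2=0$. Since $L\cap\mathcal U_4^n=0$, the second and third blocks of $s_1$ vanish. So does its fourth block, by the form of $L$. The first three blocks of $s_2$ then vanish. Hence $s_2=0$ and $s_1=0$.

Since $\Theta\mathcal G\lesssim\mathcal G$, it follows that

$$\{(s_1,s_2)\in L^2:\ \Xi s_1\in\mathcal G+\Theta\mathcal G,\ s_1+\Lambda s_2=0\}$$

has dimension $o(n)$. Let $L_k$ be a complement in $L$ of the $k$-th projection of this space.

User $k\in\{1,2\}$ sends its message as $s_k\in L_k$ and chooses $g_k$ uniformly from $L$. User 3 chooses $X_3$ uniformly from $\mathcal G$. Bob decodes without error after reducing $Y'$ modulo $\mathcal G+\Theta\mathcal G$.

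For every message pair, the map $(g_1,g_2,X_3)\mapsto Z$ is a bijection onto $\mathcal G^2$. Thus the leakage is zero. Both secret rates tend to $3m$.

### B. Entropy Identities for an Arbitrary Code

Suppose that the tuple is achievable. Use $h$ and $S=(S_1,S_2)$ as in Appendix B, and omit blocklength superscripts. Again $h(S_k|X_k)=0$.

Since $(Z,X_3)$ determines all inputs,

$$6m=h(S|Z)\le h(X_3|Z)\le h(X_3).$$

On the other hand,

$$h(Y''|S)+h(X_3)\le h(Y|S)=h(Y)-6m\le6m.$$

Therefore

$$h(X_3|Z)=h(X_3)=h(Y|S)=6m,\qquad h(Y)=12m,\qquad h(Y''|S)=0. \tag{22}$$

By independence and the invertibility of $\Lambda$, we have $h(s_k|S_k)=0$.

Since $(Z,X_2)$ determines $X_1$,

$$3m=h(S_1|Z,S_2)\le h(X_2|S_2)=h(g_2|S_2).$$

Likewise, $h(g_1|S_1)\ge3m$. The invertibility of $\Theta$ gives $h(g|S)\le h(Y|S)=6m$. Hence, for $k=1,2$,

$$h(g_k|S_k)=3m,\qquad h(X_k)=6m,\qquad h(X_k+X_3)=6m. \tag{23}$$

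The last equality uses $I(X_3;Z)=o(n)$, which follows from (22).

### C. Extraction of an Invariant Subspace

For binary random vectors, the Ruzsa distance is

$$\Delta[X;X']=H(X+X')-\tfrac12H(X)-\tfrac12H(X'),$$

computed with independent copies. It satisfies the triangle inequality. Gowers, Green, Manners and Tao [25, Theorem 1.8] proved that there is always a subspace $\mathcal G$ such that

$$\Delta[X;U_{\mathcal G}]+\Delta[X';U_{\mathcal G}]\le11\,\Delta[X;X'],$$

where $U_{\mathcal G}$ is uniform on $\mathcal G$.

By (22) and (23), $\Delta[X_k;X_3]=o(n)$ for $k=1,2$. Thus there are subspaces $\mathcal G$ with $\Delta[X_k;U_{\mathcal G}]=o(n)$ for all three users. Since

$$H(X_k+U_{\mathcal G})=H(X_k/\mathcal G)+\dim\mathcal G\ge\max\{H(X_k),\dim\mathcal G\},$$

we obtain

$$\dim\mathcal G=6mn+o(n),\qquad h(X_k/\mathcal G)=0. \tag{24}$$

We will use the elementary bound

$$H(\xi|S)\le H(\xi/\mathcal V|S)+H(\xi/\mathcal V'|S)+\dim(\mathcal V\cap\mathcal V'). \tag{25}$$

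Let $L=\{u:(u,0)\in\mathcal G\}$ and $L'=\{u:(0,u)\in\mathcal G\}$. Apply (25) to $X_2$, $\mathcal G$ and $\mathcal U^n\times0$. It gives $\dim L\ge3mn-o(n)$. The same argument with $X_1$ applies to $L'$.

Since $L\times L'\subseteq\mathcal G$, both dimensions are $3mn+o(n)$. We may therefore replace $\mathcal G$ by $L\times L'$ in (24). In particular, $h(g/\mathcal G)=0$.

Next, decompose the entropy of $\Theta g+X_3$ modulo $\mathcal G$. Conditioning on $X_3$ in the quotient term and on $g$ in the remaining term gives

$$6m\ge h(\Theta g+X_3|S)\ge h((\Theta g)/\mathcal G\mid S)+h(X_3\mid X_3/\mathcal G).$$

The last term equals $6m$, so $h((\Theta g)/\mathcal G\mid S)=0$. Apply (25) to $g$, $\mathcal G$ and $\Theta^{-1}\mathcal G$. Since $h(g|S)=6m$, it follows that $\Theta\mathcal G\lesssim\mathcal G$.

Reading the four blocks of $\Theta$ gives

$$E_1L\lesssim L,\qquad L\lesssim L',\qquad E_2L'\lesssim L',\qquad(E_1E_2+E_3)L'\lesssim L.$$

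The dimensions of $L$ and $L'$ agree up to $o(n)$, so $L'\lesssim L$ as well. Hence $L$ is almost invariant under $E_1,E_2,E_3$.

Finally, (22) gives $h(Y')=8m$. By (21), the coset of $Y'$ modulo

$$\mathcal G+\Theta\mathcal G+(\mathcal U_4^n\times\mathcal U_4^n)$$

is a function of $g/\mathcal G$ and $X_3/\mathcal G$, and so has entropy $o(n)$. This subspace therefore has dimension $8mn-o(n)$. Since $\Theta\mathcal G\lesssim\mathcal G$, we conclude that $\mathcal U^n\lesssim L+\mathcal U_4^n$.

Lemma 4(b) now gives $w\ne1$. An algorithm for achievability would thus decide the word problem, which proves Theorem 3.
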